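# Generic Separation of Axis-Normalized Bivariate Representations by Lagrange Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the generic recovery theorem of CausalSmith [2026]. The theorem concerns a bivariate latent linear non-Gaussian model with a fixed number $m\ge1$ of middle source slots and a fixed axis normalization. On a dense Zariski-open set of parameters that contains real feasible points, the cumulants through order $2m+2$ determine the unordered loading slopes and admit no representation with the opposite arrow and the same $m$. We reduce the argument to one explicit scalar $\Delta$, obtained by Lagrange interpolation. For standard centered Poisson sources and any distinct nonzero slopes, $\Delta=1$. This one evaluation proves both genericity and real feasibility, so the proof needs no determinant and no truncated moment problem. The resulting loci are exactly those of the original proof.

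## 1 Introduction

Covariances cannot orient a linear relation between two variables, but the higher cumulants of independent non-Gaussian shocks often can [Shimizu et al., 2006, Hoyer et al., 2008]. With two observed variables, the cumulants of each order form a binary form, which is a weighted sum of powers of the loading directions. Orienting the relation amounts to deciding which coordinate axis occurs among those directions.

**Target.** The main theorem of CausalSmith [2026] makes this precise for $m$ middle slots and cumulant order $K=2m+2$. It has an algebraic part: generically, a common apolar kernel is a line, which determines the slopes and excludes the opposite arrow. It also has a probabilistic part: the generic locus contains parameters realized by real non-Gaussian sources. We prove both parts in full.

**Contributions.** The proof rests on two observations. First, when tested against Lagrange polynomials, the order-$K$ apolar equations decouple. They express the value of a candidate annihilator at each loading vector through its value at the axis vector. The order-$(m+2)$ equation then says that this last value times a scalar $\Delta$ is zero. Second, $\Delta=1$ for standard centered Poisson sources. Hence one real model serves as both the algebraic and the probabilistic witness.

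The original proof needs separate arguments for these two roles, because the witness for its determinant has sources of variance zero. Table 1 lists the differences. The complete proof of Theorem 1 consists of Lemma 1 and the five steps in Appendix C. Proposition 2, which that proof does not use, shows that the shorter argument reaches the same loci.

Table 1: The two proofs of Theorem 1

| Task | CausalSmith [2026] | This paper |
|---|---|---|
| Apolar kernel | an $(m+2)\times(m+2)$ contraction minor for each arrow | one substitution, giving $\Delta$ |
| Genericity | sparse witnesses and Vandermonde determinants | $\Delta=1$ for Poisson sources |
| Real feasibility | an open box from the truncated moment problem, then nonvanishing of a polynomial on that box | the same Poisson sources |
| Reverse arrow | a mirrored construction | a permutation of coordinates |

The closest work is CausalSmith [2026]. From it we take the statement, the use of orders $m+2$ and $2m+2$, and the comparison of annihilators through their axis factors. The underlying apolarity goes back to Sylvester; see Comon and Mourrain [1996]. Removing prescribed directions with a product of linear differential operators is also classical, and appears for example in Reznick [2013].

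Several other results cover neighboring ground. Ciliberto and Russo [2006] prove uniqueness of simultaneous decompositions for general binary forms in a range that includes our two degrees. Angelini et al. [2018, Theorems 1.3 and 3.4] reprove this by apolarity, and Gałązka et al. [2026] describe simultaneous annihilators in general. Those results do not address realizability by random variables. On the statistical side, Nath and Yuan [2026, Theorem 3.1] recover slopes from one cumulant order by Prony's method. Chen et al. [2025] orient the arrow by a rank condition at order $2m+3$. Schkoda et al. [2024] obtain direction and slopes from generic rank conditions, at orders below $2m+2$ when $m\ge3$. We therefore claim no improvement in cumulant order. Our contribution is the proof and the explicit form of the locus, and none of these results is used in the argument.

**The case of one middle slot.** For $m=1$ the forward model is $X=S_0+S_1$, $Y=\gamma S_0+\rho S_1+S_2$. Writing $c_{j,r}$ for the $r$th cumulant of $S_j$, the scalar is

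$$\Delta=c_{2,3}-\frac{c_{2,4}}{\gamma-\rho}\left(\frac{c_{0,3}}{c_{0,4}}-\frac{c_{1,3}}{c_{1,4}}\right).$$

If $S_0$ and $S_1$ have the same law, the bracket vanishes. The same cancellation occurs for every $m$.

## 2 Setup and assumptions

Throughout, $m\ge1$ is fixed, $n=m+2$, and $K=2m+2=n+m$. A *form* is a homogeneous polynomial in $\mathbb C[x,y]$.

### 2.1 Parameters and cumulant maps

**Definition 1** (Cumulant maps). The complex affine spaces $\Theta^{\rm right}$ and $\Theta^{\rm left}$ have coordinates

$$\theta=(\gamma,\rho_1,\dots,\rho_m,(c_{jr})),\qquad \eta=(\delta,\sigma_1,\dots,\sigma_m,(d_{jr})),$$

where the *weights* $c_{jr},d_{jr}$ are indexed by $0\le j\le m+1$ and $2\le r\le K$. The other coordinates are the *slopes*. The loading vectors are, for $1\le i\le m$,

$$u_0=(1,\gamma),\quad u_i=(1,\rho_i),\quad u_{m+1}=(0,1),$$

$$v_0=(1,0),\quad v_i=(\sigma_i,1),\quad v_{m+1}=(\delta,1).$$

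For $2\le r\le K$ and $0\le a\le r$, put

$$[\Phi^{\rm right}(\theta)]_{r,a}=\sum_{j=0}^{m+1}c_{jr}u_{j1}^{r-a}u_{j2}^{a},\qquad [\Phi^{\rm left}(\eta)]_{r,a}=\sum_{j=0}^{m+1}d_{jr}v_{j1}^{r-a}v_{j2}^{a}.$$

The full fibers of these maps over a vector $t$ are $R^{\rm right}(t)$ and $R^{\rm left}(t)$.

**Definition 2** (Generic loci). The locus $\Theta^{{\rm right},\circ}$ consists of the parameters with $\gamma\ne0$, pairwise distinct slopes, and all weights nonzero. The locus $\Theta^{{\rm left},\circ}$ is defined likewise, with $\delta\ne0$.

### 2.2 Real sources and feasibility

Suppose $(X,Y)^\top=\sum_j u_jS_j$, with independent sources whose cumulants are $c_{jr}$. Then $[\Phi^{\rm right}(\theta)]_{r,a}$ is the joint cumulant of $r-a$ copies of $X$ and $a$ copies of $Y$. The map $\Phi^{\rm left}$ has the same meaning for the reverse arrow.

**Definition 3** (Feasible regions). The region $F^{\rm right}$ consists of the real $\theta$ with $\gamma\ne0$ and pairwise distinct slopes such that, for each $j$, the numbers $c_{j2},\dots,c_{jK}$ are the cumulants of a centered non-Gaussian real random variable with finite $K$th absolute moment. The region $F^{\rm left}$ is defined likewise. We regard real parameters as points of the complex spaces.

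### 2.3 Apolar notation and the explicit loci

**Definition 4** (Blocks and annihilators). The order-$r$ block of a cumulant vector $t$ is

$$f_r(x,y)=\sum_{a=0}^r\binom ra t_{r,a}\,x^{r-a}y^a .$$

For a form $q$, write $q(\partial)=q(\partial_x,\partial_y)$, and write $q(w)$ for its value at $w\in\mathbb C^2$. The annihilator of a family $D=(w_0,\dots,w_{m+1})$ of nonzero vectors is the nonzero form of degree $n$

$$Q_D=\prod_{j=0}^{m+1}(w_{j2}x-w_{j1}y).$$

**Definition 5** (The scalar $\Delta$). For $\theta\in\Theta^{{\rm right},\circ}$, write $s_0=\gamma$ and $s_i=\rho_i$ for $1\le i\le m$. Put

$$\pi_j=\prod_{0\le i\le m,\ i\ne j}(s_j-s_i),\qquad \Delta(\theta)=c_{m+1,n}-c_{m+1,K}\sum_{j=0}^m\frac{c_{jn}}{\pi_j\,c_{jK}}.$$

Let $\iota:\Theta^{\rm left}\to\Theta^{\rm right}$ be the coordinate permutation that takes $(\delta,\sigma)$ as $(\gamma,\rho)$ and exchanges the weights of slots $0$ and $m+1$. Define

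$$U^{\rm right}=\{\theta\in\Theta^{{\rm right},\circ}:\rho_1\cdots\rho_m\ne0,\ \Delta(\theta)\ne0\},\qquad U^{\rm left}=\iota^{-1}(U^{\rm right}).$$

## 3 Main results

The first result is Theorem 1 of CausalSmith [2026]. It is stated here with explicit loci, and with slope recovery on the whole same-arrow fiber.

**Theorem 1** (Generic recovery and separation). *Let $m\ge1$, $n=m+2$ and $K=2m+2$.*

- **(Generic loci.)** *For $b\in\{{\rm right},{\rm left}\}$, the set $U^b$ is contained in $\Theta^{b,\circ}$ and is Zariski open and dense in $\Theta^b$.*

- **(Feasibility.)** *For each $b$ there is a Euclidean-open set $O^b$ of real parameters with $\emptyset\ne O^b\cap F^b\subseteq U^b$.*

- **(Forward arrow.)** *Let $\theta\in U^{\rm right}$, let $t=\Phi^{\rm right}(\theta)$, and let $D=(u_0,\dots,u_{m+1})$. Then $R^{\rm left}(t)=\emptyset$. The multiset $\{\gamma,\rho_1,\dots,\rho_m\}$ is the root multiset of a nonzero squarefree $Q\in\mathbb C[z]$ with $Q(0)\ne0$, and it is the slope multiset of every point of $R^{\rm right}(t)$. Moreover $Q_D\ne0$, $x\mid Q_D$ and $y\nmid Q_D$, and every form $q$ of degree $n$ satisfies*

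$$\big[\,q(\partial)f_{n+k}=0\ \text{ for all } 0\le k\le m\,\big]\iff q\in\mathbb C\,Q_D. \tag{1}$$

- **(Reverse arrow.)** *Let $\eta\in U^{\rm left}$, let $t=\Phi^{\rm left}(\eta)$, and let $D=(v_0,\dots,v_{m+1})$. Then $R^{\rm right}(t)=\emptyset$. The multiset $\{\delta,\sigma_1,\dots,\sigma_m\}$ is the root multiset of a nonzero squarefree $Q\in\mathbb C[z]$ with $Q(0)\ne0$, and it is the slope multiset of every point of $R^{\rm left}(t)$. Moreover $Q_D\ne0$, $y\mid Q_D$ and $x\nmid Q_D$, and (1) holds for every form $q$ of degree $n$.*

The second result describes the loci further. We state it for the forward arrow, and $\iota$ transfers it to the reverse arrow.

**Proposition 2** (Extent of the loci). *Let $m\ge1$.*

- **(Common weights.)** *If the slopes are distinct and nonzero, and $c_{jr}=\kappa_r\ne0$ for all $j$ and $r$, then $\theta\in U^{\rm right}$.*

- **(Sharpness for two orders.)** *If $\theta\in\Theta^{{\rm right},\circ}$ and $\Delta(\theta)=0$, then some form of degree $n$ outside $\mathbb C\,Q_D$ annihilates both $f_n$ and $f_K$.*

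- **(Same locus.)** *The set $U^{\rm right}$ equals the forward locus constructed in the proof of Theorem 1 of CausalSmith [2026].*

- **(Interior points.)** *The set $U^{\rm right}\cap F^{\rm right}$ contains a nonempty Euclidean-open set of real parameters.*

## 4 Discussion and extensions

### 4.1 Interpretation

The two cumulant orders have separate jobs. At order $K$, the apolar equations leave one free number, the value of $q$ at the axis vector. Order $n$ forces that number to vanish exactly when $\Delta\ne0$.

The formula for $\Delta$ also settles a case on which a generic statement is silent. Identically distributed sources, under the normalization of Definition 1, give a set of parameters of measure zero. If their cumulants of orders $2$ through $K$ are nonzero, Proposition 2 shows that Theorem 1 applies to them for every choice of distinct nonzero slopes.

### 4.2 Limitations and future work

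All statements concern population cumulants, with $m$ and the normalization held fixed. We do not treat estimation or the selection of $m$. For $m\ge2$, the condition $\Delta\ne0$ is sufficient for (1), but we do not claim that it is necessary, since (1) also involves the orders between $n$ and $K$. The results of CausalSmith [2026] on fiber dimension, codimension and order $2m+1$ are separate theorems and are not reproved here.

# Appendices

## A Auxiliary lemma

The following is the elementary direction of classical apolarity.

**Lemma 1.** *Suppose $t_{r,a}=\sum_{j=0}^{m+1}b_{jr}w_{j1}^{r-a}w_{j2}^a$ for all $2\le r\le K$ and $0\le a\le r$, where $b_{jr}\in\mathbb C$ and $W=(w_0,\dots,w_{m+1})$ is a family of nonzero vectors. Then every form $g$ of degree $r$, with $2\le r\le K$, satisfies*

$$g(\partial)f_r=r!\sum_{j=0}^{m+1}b_{jr}\,g(w_j). \tag{2}$$

*Moreover, $Q_W(\partial)f_r=0$ for $n\le r\le K$.*

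*Proof.* For $g=x^{r-a}y^a$, both sides of (2) equal $r!\,t_{r,a}$, so (2) follows by linearity. The form $Q_W$ vanishes at every $w_j$. Hence (2) gives $h(\partial)Q_W(\partial)f_r=0$ for every monomial $h$ of degree $r-n$. Since $Q_W(\partial)f_r$ is a form of degree $r-n$, all its coefficients vanish. $\square$

## B Verification scope

The proofs have not been machine-checked, but the smallest case is easy to test by hand. Take $m=1$, slopes $1$ and $2$, and all weights equal to $1$. The third-order cumulants are $(2,3,5,10)$ and the fourth-order cumulants are $(2,3,5,9,18)$. For $q=\sum_a q_ax^{3-a}y^a$, the left side of (1) says that $(q_0,\dots,q_3)$ is orthogonal to

$$(2,3,5,10),\qquad(2,3,5,9),\qquad(3,5,9,18).$$

The solutions are the multiples of $(2,-3,1,0)$, which is the coefficient vector of $Q_D=x(x-y)(2x-y)$.

## C Proofs of the main results

*Proof of Theorem 1.* In Steps 1–3, fix $\theta\in U^{\rm right}$ and let $t=\Phi^{\rm right}(\theta)$.

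1. **The annihilator.** We have $Q_D=x\prod_{j=0}^m(s_jx-y)$, and the $s_j$ are distinct and nonzero. Thus $Q_D\neq0$ and $x\mid Q_D$. Also $Q_D(1,0)\ne0$, so $y\nmid Q_D$. The polynomial $Q(z)=Q_D(1,z)=\prod_j(s_j-z)$ has the required properties.

2. **The kernel.** Lemma 1 gives the implication $\Leftarrow$ in (1). Conversely, let $q$ have degree $n$ with $q(\partial)f_n=q(\partial)f_K=0$, and put $e_j=q(u_j)$. For $0\le j\le m$ let

   $$g_j=\prod_{0\le i\le m,\ i\ne j}(y-s_ix).$$

   This form of degree $m$ equals $\pi_j$ at $u_j$, equals $1$ at $u_{m+1}$, and vanishes at the other loading vectors. Applying (2) to $g_jq$ at order $K$, and to $q$ at order $n$, gives

   $$\pi_jc_{jK}\,e_j+c_{m+1,K}\,e_{m+1}=0\quad(0\le j\le m),\qquad \sum_{j=0}^{m+1}c_{jn}e_j=0. \tag{3}$$

   Solve the first equations for $e_j$ and substitute in the last. The result is $\Delta(\theta)\,e_{m+1}=0$. Hence $e_{m+1}=0$, and then every $e_j=0$. So $q$ is divisible by each of the $n$ nonproportional linear factors of $Q_D$, and $q\in\mathbb C\,Q_D$.

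3. **The two fibers.** Let $W$ be the loading family of any point of $R^{\rm left}(t)$ or $R^{\rm right}(t)$. By Lemma 1 and (1), $Q_W$ is a nonzero multiple of $Q_D$. A reverse family contains $(1,0)$, which would give $Q_W(1,0)=0$, contrary to Step 1. Hence $R^{\rm left}(t)=\emptyset$. For a forward family, the slope multiset is the root multiset of $Q_W(1,z)$, and therefore that of $Q$.

4. **Genericity and feasibility.** Let $N$ be Poisson with mean $1$. Then $N-1$ is centered and non-Gaussian, and has moments of all orders. Its cumulant generating function is $e^z-1-z$, so all its cumulants of order at least $2$ equal $1$. The parameter $\theta^*$ with slopes $s_j=j+1$ and all weights $1$ therefore lies in $F^{\rm right}\cap\Theta^{{\rm right},\circ}$.

   For any distinct slopes, Lagrange interpolation gives $1=\sum_{j=0}^m g_j(1,z)/\pi_j$. Since $m\ge1$, comparing coefficients of $z^m$ gives

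   $$\sum_{j=0}^m\frac1{\pi_j}=0. \tag{4}$$

   Hence $\Delta(\theta^*)=1$, and $\theta^*\in U^{\rm right}$.

   The set $U^{\rm right}\subseteq\Theta^{{\rm right},\circ}$ is Zariski open, because $\Theta^{{\rm right},\circ}$ is open and the denominators of $\Delta$ do not vanish there. It is a nonempty open subset of an affine space, so it is dense. Its real points form a Euclidean-open set $O^{\rm right}$, which meets $F^{\rm right}$ at $\theta^*$.

5. **The reverse arrow.** Exchanging the two entries of each vector turns the loading family of $\eta$ into that of $\iota\eta$, with slots $0$ and $m+1$ interchanged. Thus, for every $\eta$,

   $$[\Phi^{\rm left}(\eta)]_{r,a}=[\Phi^{\rm right}(\iota\eta)]_{r,r-a}.$$

   Passing from $\eta$ to $\iota\eta$ therefore exchanges $x$ and $y$ in every $f_r$ and, up to sign, in $Q_D$. If $t'_{r,a}=t_{r,r-a}$, the identity also gives

   $$\iota\big(R^{\rm left}(t)\big)=R^{\rm right}(t'),\qquad \iota^{-1}\big(R^{\rm right}(t)\big)=R^{\rm left}(t').$$

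   The coordinate permutation $\iota$ preserves slopes, carries $\Theta^{{\rm left},\circ}$ onto $\Theta^{{\rm right},\circ}$, and carries $F^{\rm left}$ onto $F^{\rm right}$. So each reverse assertion for $\eta$ is the forward assertion for $\iota\eta$, with $O^{\rm left}=\iota^{-1}(O^{\rm right})$. $\square$

*Proof of Proposition 2.*

1. **Common weights.** By (4), $\Delta=\kappa_n\ne0$.

2. **Sharpness.** Let $\theta\in\Theta^{{\rm right},\circ}$. By substitution, the system (3) has a nonzero solution $e$ exactly when $\Delta(\theta)=0$. In that case, interpolation provides a form $q$ of degree $n$ with $q(u_j)=e_j$ for all $j$, and $q\notin\mathbb C\,Q_D$ because $e\ne0$. By (2) and (3), $q(\partial)f_n=0$ and $g_j(\partial)q(\partial)f_K=0$ for every $j$. The $g_j$ are a basis of the forms of degree $m$, so $q(\partial)f_K=0$.

3. **Same locus.** The original locus is the subset of $\Theta^{{\rm right},\circ}$ on which $\rho_1\cdots\rho_m\ne0$ and the square system

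   $$\sum_{j=0}^{m+1}c_{jn}e_j=0,\qquad \sum_{j=0}^{m+1}c_{jK}\,g(u_j)\,e_j=0\quad\Big(g=\tbinom ma x^{m-a}y^a,\ 0\le a\le m\Big)$$

   is nonsingular. Replacing this basis of forms by $g_0,\dots,g_m$ turns the system into (3), which is nonsingular exactly when $\Delta\ne0$.

4. **Interior points.** Let $N_1,\dots,N_{K-1}$ be independent Poisson variables with means $\lambda_h>0$. The variable $\sum_h h(N_h-\lambda_h)$ is centered and non-Gaussian, has all moments, and has positive cumulants $\kappa_r=\sum_h\lambda_hh^r$ for $2\le r\le K$. The linear map $\lambda\mapsto\kappa$ is invertible, since its matrix is a Vandermonde matrix with rescaled columns. These cumulant vectors therefore fill a nonempty open set $C\subseteq\mathbb R^{K-1}$. The real points of $U^{\rm right}$ whose weight vectors $(c_{j2},\dots,c_{jK})$ all lie in $C$ form an open subset of $F^{\rm right}$. This subset is nonempty by the common-weights clause. $\square$
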